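\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{Minimizing discrete convic functions in single-exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Veselov, Gribanov, Zolotykh and Chirkov \cite{VGZC} showed that a discrete convic function on the integer points of an $n$-dimensional ball of radius $\rho$ can be minimized with $2^{O(n^2\log n)}\log\rho$ comparisons and $2^{O(n^2\log n)}\poly(\log\rho)$ bit operations. The known lower bound is $3^{n-1}\log(2\rho-1)$ comparisons. We construct a cutting hyperplane from comparisons at integer points whenever the current polytope has covering radius below an absolute constant. With the branching step of Reis and Rothvoss, this reduces the factor $2^{O(n^2\log n)}$ in both bounds to $2^{O(n\log\log n)}$, by a randomized algorithm. With the branching step from a recent preprint of Luo, it gives a deterministic algorithm with the factor $2^{O(n)}$. A second, independent algorithm makes $O(n^{10}4^n\log\rho)+C(n)$ comparisons. Thus the optimal coefficient of $\log\rho$ grows exponentially with a base between $3$ and $4$.
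\end{abstract}

\section{Introduction}

Since the work of Lenstra \cite{Lenstra}, progress in integer linear and convex programming has been measured by the dependence of the running time on the number $n$ of variables. Kannan \cite{Kannan} obtained the factor $2^{O(n\log n)}$. Reis and Rothvoss \cite{RR}, following Dadush \cite{Thesis}, obtained $2^{O(n\log\log n)}$. Very recently Luo \cite{Luo} reached $2^{O(n)}$ with a deterministic algorithm. He also reports concurrent randomized algorithms of Letwin, Reis and Rothvoss. All these algorithms need explicit inequalities or a separation oracle.

The comparison oracle gives much less information: it only tells whether $f(x)\le f(y)$. Convic and discrete convic functions were introduced in \cite{JOGO} as wide classes for which this oracle is still useful. Convex functions, strictly quasiconvex functions and quasiconvex polynomials are convic, and their restrictions to integer points are discrete convic. The algorithm of \cite{JOGO} makes $2^{O(n\log n)}\log\rho$ comparisons in a ball of radius $\rho$, but it compares fractional points. The same paper gives the lower bound $3^{n-1}\log(2\rho-1)$.

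When only integer points may be compared, the first algorithm polynomial in fixed dimension was given in \cite{VGZC}. It makes $2^{O(n^2\log n)}\log\rho$ comparisons and $2^{O(n^2\log n)}\poly(\log\rho)$ bit operations. We know of no better published bounds. Discrete convic minimization has since been used as a subroutine in integer quadratic programming \cite{AH}, $4$-block integer programming \cite{JOW} and integer cone optimization \cite{JOS}.

In this paper we improve the result of \cite{VGZC} in two directions.

The first is the running time (Theorem~\ref{th1}). Using only published results, we replace $2^{O(n^2\log n)}$ in both bounds by $2^{O(n\log\log n)}$, with a randomized algorithm. Using Luo's preprint, we obtain a deterministic algorithm with
$$
2^{O(n)}\log\rho\ \text{ comparisons}\quad\text{and}\quad 2^{O(n)}\poly(\log\rho)\ \text{ bit operations}.
$$
By the lower bound, this dependence on $n$ is optimal up to the constant in the exponent. This variant needs more than Luo's final theorem. It rests on four properties of his recursive call, which we list in Section~\ref{sec_known} and do not reprove.

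The second direction is the base of the exponential (Theorem~\ref{th2}). We show that
$$
O(n^{10}4^n\log\rho)+C(n)
$$
comparisons suffice. The term $C(n)$ does not depend on $\rho$ but is very large, and we claim no time bound here. This result uses neither \cite{RR} nor \cite{Luo}.

As in \cite{VGZC}, we cut the current body while this is possible and then branch. The ellipsoid method used there needs a lattice that is finer than the body by a factor polynomial in $n$. Our cut needs only a constant factor, and this makes the modern branching procedures applicable. Both our algorithms look for the minimum in one residue class at a time and compare midpoints of other points, which may lie in any class.

Several ingredients come from elsewhere. Enumeration of residue classes was used in integer programming by Dadush, Eisenbrand and Rothvoss \cite{DER}. The second algorithm uses the parity argument behind Doignon's theorem \cite{Doignon}, which also gives the factor $2^n$ for separation oracles \cite{BO}. It also uses a lattice version of the pyramid construction of Nemirovsky and Yudin \cite{NY} and Protasov \cite{Protasov}.

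Section~\ref{sec_def} fixes the notation, and Section~\ref{sec_known} describes the known procedures that we call. The cutting hyperplane is constructed in Section~\ref{sec_cut}. Sections~\ref{sec_alg} and~\ref{sec_base} contain the two algorithms.

\section{Definitions and notation}\label{sec_def}

Let $n\ge3$ and $\rho\ge2$, and let $D$ be the set of integer points in the ball of radius $\rho$ about the origin. We write $x\preceq y$ if $f(x)\le f(y)$ and $x\prec y$ if $f(x)<f(y)$. A function $f:D\to\RR$ is \emph{discrete convic} if for all $y,z\in D$
\begin{equation}\label{convic}
z\in y+\cone\{y-x:\ x\preceq y\}\quad\Longrightarrow\quad y\preceq z .
\end{equation}

We extend the order to $\ZZ^n$, much as in \cite{JOGO,AH}. The points outside $D$ come after all points of $D$ and are ordered by Euclidean length. Property \eqref{convic} is preserved. For $y\in D$ this is clear. For $y\notin D$, every $x\preceq y$ satisfies $y^\top(y-x)\ge0$, so every $z$ in the cone satisfies $y^\top z\ge|y|^2$ and $|z|\ge|y|$. Comparisons involving points outside $D$ need no oracle call.

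Fix a positive integer $q$; we will use $q=8$ and $q=2$. For $u\in\{0,\dots,q-1\}^n$, the substitution $x=u+qx'$ gives an order with property \eqref{convic} on the lattice $\Gamma=\frac1q\ZZ^n$. The points of $D$ congruent to $u$ modulo $q$ become integer points of the cube $P_0=[-\lceil\rho\rceil,\lceil\rho\rceil]^n$. So it is enough to solve $q^n$ instances of the following problem and take the best answer.

\medskip\noindent
\textbf{The class problem.} Using comparisons of points of $\Gamma$, find $y\in\Gamma$ such that $y\preceq z$ for all $z\in P_0\cap\ZZ^n$.
\medskip

The \emph{record} is the least point examined so far, initially $0$. Keeping it costs one extra comparison for each examined point. A \emph{candidate} is a point of $P_0\cap\ZZ^n$ that strictly precedes the record. The class problem is solved when no candidates remain.

For $y\in\Gamma$, let $L(y)$ be the set of convex combinations of points $x\in\Gamma$, $x\preceq y$, in which some point $x\prec y$ has positive weight. Clearly $y\preceq y'$ implies $L(y)\subseteq L(y')$.

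\begin{lemma}\label{lem_level}
The set $L(y)$ does not meet $y+\cone\{y-x:\ x\preceq y\}$. In particular, $y\notin L(y)$, and every point $x'\in\Gamma\cap\conv\{x:\ x\preceq y\}$ satisfies $x'\preceq y$.
\end{lemma}

\begin{proof}
Suppose that a convex combination $\sum\nu_iw_i$ with $w_i\preceq y$, $w_1\prec y$ and $\nu_1>0$ equals $y+\sum\alpha_j(y-x_j)$, where $\alpha_j\ge0$ and $x_j\preceq y$. Then
$$
\nu_1(w_1-y)=\sum_{i>1}\nu_i(y-w_i)+\sum_j\alpha_j(y-x_j),
$$
and \eqref{convic} gives $y\preceq w_1$, a contradiction. For the last statement, $y\prec x'$ would give $x'\in L(x')$.
\end{proof}

Volumes are Euclidean and are taken in the affine subspace under consideration. A nonempty rational polytope $P$ is \emph{thick} if every translate of $P$ inside $\aff P$ contains an integer point. In other words, $\aff P$ contains integer points, and the covering radius $\mu(P)$ with respect to them is at most $1$. Sublattices of $\ZZ^n$ have determinant at least $1$, so a thick polytope has volume at least $1$. Every polytope in $P_0$ has volume at most $(4\rho\sqrt n)^n$.

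\section{Approximation and branching procedures}\label{sec_known}

Let $P\subseteq P_0$ be a rational polytope of dimension $d$, given by inequalities of total encoding length $\ell$. In polynomial time one can find lattice coordinates in $\aff P$ or detect that $\aff P$ has no integer points.

The following two tasks can be solved deterministically in $2^{O(d)}\poly(\ell)$ bit operations.
\begin{enumerate}
\item[(A1)] (Dadush \cite{Nets}.) Find $a\in P$ such that $M=(P-a)\cap(a-P)$ satisfies $\vol M\ge2^{-O(d)}\vol P$. For a fixed $\varepsilon>0$, find a set $N\subset\aff P$ of $2^{O(d)}$ rational points with $P\subseteq N+\varepsilon M$.
\item[(A2)] (Dadush and Kun \cite{DK}.) Let $Q$ be a positive rational multiple of $P-a$ or of $M$. Given a rational point $x$ and a rational lattice, both counted in $\ell$, find a lattice point in $x+2Q$ or report correctly that $x+Q$ has none.
\end{enumerate}
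To control encoding lengths we use the decomposition of Frank and Tardos \cite[Section 3]{FT}, applied to each equation of a subspace.
\begin{enumerate}
\item[(F)] Given a rational affine subspace $A$, one finds in polynomial time an affine subspace $A'\subseteq A$, possibly empty, of encoding length $\poly(n,\log\rho)$ that contains $A\cap P_0\cap\ZZ^n$.
\end{enumerate}

\paragraph{The step of Reis and Rothvoss.}
Let $\Lambda$ be the lattice of $\aff P$. The randomized algorithm of \cite{RR} finds, in time $2^{O(d)}\poly(\ell)$, a projection $\pi$ of some rank $k\ge1$ such that $\pi\Lambda$ is a lattice and
$$
\mu(P)^k\,\frac{\vol\pi P}{\det\pi\Lambda}\le O(\log^4 n)^k .
$$
If $\mu(P)\ge1$, the number of points of $\pi\Lambda$ in $\pi P$ is at most $2^{O(k)}$ times the left-hand side. They can be listed within the same bound, up to a polynomial factor \cite{Thesis,RR}. An attempt that exceeds the bound can be stopped and repeated. This gives the following.
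\begin{enumerate}
\item[(R)] There is $\kappa=O(\log^4n)$ with the following property. If $P$ is not thick, one finds in expected time $2^{O(n)}\kappa^n\poly(\ell)$ a number $k\ge1$ and at most $\kappa^k$ affine subspaces of dimension $d-k$ that cover $P\cap\ZZ^n$. The list may be empty.
\end{enumerate}

\paragraph{The step of Luo.}
A recursive call of the algorithm in \cite{Luo} receives a polytope $P$ and a \emph{state} $H$ from its parent. The state encodes the current affine subspace and a system of polynomial relations. It determines a \emph{budget} $b(H)\ge0$. We call the pair $(P,H)$ \emph{admissible} if $P$ lies in the subspace and all integer points of $P$ satisfy the relations. We rely on the following properties. They are collected from the exposition in \cite[Sections 2.1, 2.3 and 2.4]{Luo}, and are not quoted from a single numbered theorem.
\begin{enumerate}
\item[(L1)] The initial state $H_0$ has no relations, and $b(H_0)=2^{O(n)}$.
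\item[(L2)] On an admissible pair, the call either certifies feasibility or returns a list of pairs $(A_i,H_i)$, possibly empty. The affine subspaces $A_i$ cover $P\cap\ZZ^n$, the pairs $(P\cap A_i,H_i)$ are admissible, and $\sum_i(b(H_i)+1)\le b(H)$.
\item[(L3)] Feasibility is certified only if, in lattice coordinates, there are an integer matrix $Y$ (possibly of rank zero) and a point $z_0\in P$ with two properties. Every translate of $\frac13YP$ contains an integer point. Whenever $Yx$ is integral, $x+\frac23K$ contains an integer point, where $K=(P-z_0)\cap(z_0-P)$.
\item[(L4)] The call is deterministic, and states are rebuilt so that their encoding lengths do not accumulate. A call takes $2^{O(n)}\poly(\ell)$ bit operations, where $\ell$ bounds the encoding lengths of the polytopes at this call and at its ancestors.
\end{enumerate}

\begin{lemma}\label{lem_luo}
Let $(P,H)$ be admissible, and let $P'\subseteq P$ be a nonempty rational polytope that is not thick. Then $(P',H)$ is admissible, and the call on this pair returns a list as in {\rm(L2)}.
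\end{lemma}

\begin{proof}
Admissibility is a condition on the points of the polytope, so it passes to $P'$. Suppose that (L3) holds for $P'$, and let $v$ be any vector parallel to $\aff P'$. The image of $v+\frac13(P'+2z_0)$ under $Y$ is a translate of $\frac13YP'$. Hence $Yx$ is integral for some $x=v+\frac13(p+2z_0)$ with $p\in P'$. For some $w\in K$ the point
$$
x+\tfrac23w=v+\tfrac13p+\tfrac23(z_0+w)\in v+P'
$$
is then an integer point. So $P'$ is thick, a contradiction.
\end{proof}

\section{Construction of the cutting hyperplane}\label{sec_cut}

In this section and the next, $q=8$. We group the integer points of $P$ into $2^{O(d)}$ small clusters and sort the midpoints between a central point and the clusters. Clusters can then be discarded from the top as long as the remaining ones surround the central point.

\begin{lemma}\label{lem_cut}
Let $P\subseteq P_0$ be a rational polytope of dimension $d$ and encoding length $\ell$. A deterministic algorithm with $2^{O(d)}$ comparisons and $2^{O(d)}\poly(\ell,\log\rho)$ bit operations does one of the following:
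\begin{enumerate}
\item[\rm1)] reports correctly that $P$ is not thick;
\item[\rm2)] reports correctly that no candidates remain in $P$;
\item[\rm3)] finds an inequality of encoding length $\poly(n,\log\rho)$ that holds for all remaining candidates in $P$ and cuts off at least a $2^{-O(d)}$ fraction of the volume of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\aff P$ has no integer points, we have outcome 1. If $P$ is a single integer point, we examine it and have outcome 2. Otherwise we compute $a$, $M$ and $N$ by (A1) with $\varepsilon=1/60$. We delete every $x\in N$ for which $x+\varepsilon M$ misses $P$.

\emph{A central point.}
If $P$ is thick, then $a+\frac14(P-a)$ contains a point of $\frac14\ZZ^n$. So (A2) either gives outcome 1 or finds a point $c\in\frac14\ZZ^n$ of the form $c=\frac12(a+p)$ with $p\in P$. Since $a+M\subseteq P$, we have
\begin{equation}\label{central}
c+\tfrac12M\subseteq P .
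\end{equation}

\emph{The clusters.}
For each $x\in N$ we use (A2) to find an integer point in $x+2\varepsilon M$, or to learn that $x+\varepsilon M$ has none. Let $t_1,\dots,t_m$ be the points found, so $m=2^{O(d)}$. Their coordinates are $O(\rho)$, and
\begin{equation}\label{clusters}
P\cap\ZZ^n\subseteq\bigcup_{i=1}^m\bigl(t_i+\tfrac1{20}M\bigr).
\end{equation}
The midpoints $y_i=\frac12(c+t_i)$ belong to $\Gamma$. We examine and sort them, and renumber so that $y_1\preceq\dots\preceq y_m$. No other comparisons are made.

\emph{Discarding clusters.}
Put $V_0=(N-a)\cap(1+\varepsilon)M$. Then $M\subseteq V_0+\varepsilon M$, and comparing support functions gives $(1-\varepsilon)M\subseteq\conv V_0$. So the finite set $V=V_0/(1-\varepsilon)$ satisfies
$$
M\subseteq\conv V\subseteq2M .
$$
Let $j\in\{0,\dots,m\}$ be the largest index for which $\conv\{t_1,\dots,t_j\}$ does not contain $c+\frac1{10}V$. It is found by solving $2^{O(d)}$ linear programs.

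Let $i>j$. Then $\conv\{t_1,\dots,t_i\}\supseteq c+\frac1{10}M$, and therefore
$$
\conv\{y_1,\dots,y_i\}\supseteq c+\tfrac1{20}M .
$$
Suppose that $z=t_i+e$ with $e\in\frac1{20}M$ is a candidate. Then $z\prec y_i$, and
$$
y_i=\tfrac12z+\tfrac12(c-e).
$$
Since $M=-M$, the point $c-e$ lies in $\conv\{y_1,\dots,y_i\}$. Hence $y_i\in L(y_i)$, contrary to Lemma~\ref{lem_level}. By \eqref{clusters}, every candidate in $P$ lies in $t_i+\frac1{20}M$ for some $i\le j$. If $j=0$, we have outcome 2.

\emph{The hyperplane.}
Let $j\ge1$, and take a point $v\in c+\frac1{10}V$ outside $\conv\{t_1,\dots,t_j\}$. We find an optimal vertex $(g,\gamma)\in\RR^n\times\RR$ of the linear program
$$
\max\{g^\top v-\gamma:\ g^\top t_i\le\gamma\ (i\le j),\ \|g\|_\infty\le1\}.
$$
Its value is positive. The constraints involve only the points $t_i$. So, after clearing denominators, $g$ is an integer vector of encoding length $\poly(n,\log\rho)$, independently of $\ell$.

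Let $h=\max\{g^\top x:\ x\in M\}$, attained at $w\in M$. We have $h>0$, because $g$ is not constant on $\aff P$. Every candidate $z\in P$ satisfies
$$
g^\top z\le g^\top v+\frac h{20}\le g^\top c+\frac h5+\frac h{20}=g^\top c+\frac h4 .
$$
We return the inequality $g^\top x\le\lfloor g^\top c+h/4\rfloor$. By \eqref{central}, the set $c+\frac38w+\frac18M$ lies in $P$, and its relative interior violates this inequality. Its volume is $8^{-d}\vol M\ge2^{-O(d)}\vol P$.
\end{proof}

\begin{lemma}\label{lem_shrink}
Given a rational polytope $P\subseteq P_0$ of encoding length $\ell$, one can find a polytope $P'\subseteq P$ that contains all remaining candidates of $P$ and is empty or not thick. This takes $2^{O(n)}\log\rho$ comparisons and $2^{O(n)}\poly(\ell,\log\rho)$ bit operations. The encoding length of $P'$ is at most $\ell+2^{O(n)}\poly(\log\rho)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem_cut} repeatedly, adding each new inequality to $P$. On outcome 1 return the current polytope, and on outcome 2 return the empty set. There is a number $J=2^{O(n)}\log\rho$ such that $J$ cuts without a drop of dimension reduce the volume from at most $(4\rho\sqrt n)^n$ to less than $1$. If this happens, the polytope is not thick and we return it. So there are at most $(n+1)J$ iterations, and the bounds follow.
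\end{proof}

\section{The algorithm}\label{sec_alg}

The procedure below solves the class problem. It has two variants, according to the branching step used. The first variant ignores the argument $H$.

\medskip\noindent
\textbf{Procedure} $\mathrm{Search}(P,H)$.\\
\textbf{Input:} a rational polytope $P\subseteq P_0$ and a state $H$ with $(P,H)$ admissible.\\
\textbf{Result:} the record is updated so that $P$ contains no candidates.
\begin{enumerate}
\item Compute $P'$ by Lemma~\ref{lem_shrink}. If $P'$ is empty, return.
\item Cover $P'\cap\ZZ^n$ by affine subspaces $A_i$. In the first variant use (R). In the second use Luo's call on $(P',H)$, which also gives the states $H_i$.
\item For each $i$, compute $A_i'\subseteq A_i$ by (F) and call $\mathrm{Search}(P'\cap A_i',H_i)$.
\end{enumerate}

\begin{theorem}\label{th1}
Let a discrete convic function on $D$ be given by the comparison oracle.
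\begin{enumerate}
\item[\rm1)] A randomized algorithm, which never errs, finds a minimum point with $2^{O(n\log\log n)}\log\rho$ oracle calls and an expected number of $2^{O(n\log\log n)}\poly(\log\rho)$ bit operations.
\item[\rm2)] Given Luo's recursive call with properties {\rm(L1)--(L4)}, a deterministic algorithm finds a minimum point with $2^{O(n)}\log\rho$ oracle calls and $2^{O(n)}\poly(\log\rho)$ bit operations.
\end{enumerate}
\end{theorem}

\begin{proof}
For each of the $8^n$ class problems we call $\mathrm{Search}(P_0,H_0)$.

Step 2 is always applied to a polytope that is not thick. So it returns a cover, by (R) in the first variant and by Lemma~\ref{lem_luo} in the second. In the second variant, the pairs passed on in step 3 are admissible by (L2), since $A_i'\subseteq A_i$.

Let us count the calls of Search. In the first variant, a call in dimension $d$ has at most $\kappa^k$ children of dimension at most $d-k$, for some $k\ge1$. By induction its tree has at most $(d+1)\kappa^d$ nodes. This is $2^{O(n\log\log n)}$. In the second variant, step 1 does not change the state or its budget. So (L2) and induction show that the tree of a call with state $H$ has at most $b(H)+1$ nodes. By (L1), this is $2^{O(n)}$ at the root.

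Correctness follows by induction from the leaves. After step 1, every remaining candidate of $P$ lies in $P'$, hence in some $P'\cap A_i'$. Step 3 leaves no candidates in these sets.

Each level of the recursion adds $2^{O(n)}\poly(\log\rho)$ to the encoding length of the polytope, by Lemma~\ref{lem_shrink} and (F). The depth is at most $n$ in the first variant and at most $2^{O(n)}$ in the second. So all polytopes have encoding length $2^{O(n)}\poly(\log\rho)$.

By Lemma~\ref{lem_shrink}, one call makes $2^{O(n)}\log\rho$ comparisons. By the same lemma and (R) or (L4), its bit complexity is $2^{O(n)}\kappa^n\poly(\log\rho)$ in expectation in the first variant, and $2^{O(n)}\poly(\log\rho)$ in the second. It remains to multiply by the number of calls and by $8^n$.
\end{proof}

\begin{note}
A polytope that is not thick has lattice width $\poly(n)$, and a direction of such width can be found deterministically in time $2^{O(n\log n)}\poly(\ell)$ \cite{Kannan,Thesis}. Branching on this direction in step 2 gives the factor $2^{O(n\log n)}$ with neither randomization nor \cite{Luo}.
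\end{note}

\section{The algorithm with base $4$}\label{sec_base}

Now $q=2$, and we count only comparisons. We first show that on a very fine lattice a cut costs polynomially many comparisons. For an integer $s\ge1$ put
$$
\beta=\frac1{2s},\quad R=\frac\beta4,\quad r=\frac R{2\sqrt s},\quad \theta=\frac\beta{16\sqrt s},\quad \eta=\frac{r\theta^2}4 .
$$

\begin{lemma}\label{lem_pyr}
Let $X$ be an $s$-dimensional affine subspace with a chosen origin and inner product. Suppose that every point of $X$ is within distance $\eta$ of $\Gamma\cap X$. With $O(s^5)$ comparisons one finds $y\in\Gamma\cap X$ with $|y|\le\beta/2$ and a unit vector $g$ such that
\begin{enumerate}
\item[\rm1)] the ball of radius $r$ about the origin lies in $\conv\{x:\ x\preceq y\}$;
\item[\rm2)] $(g,w)\le\beta$ for every $w\in L(y)\cap X$ with $|w|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Round the $2s$ points $\pm Re_i$, where the $e_i$ form an orthonormal basis, to nearest points of $\Gamma\cap X$. Call the results the \emph{initial points}. Their convex hull contains the ball of radius $R/\sqrt s-\eta\ge r$. Let $y$ be the greatest of them. Then $r<|y|\le2R=\beta/2$.

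Repeat the following step. Take an orthonormal basis $e_1,\dots,e_{s-1}$ of $y^\perp$ and round the points
$$
(1-\theta^2)y\pm\tfrac12\theta|y|e_i .
$$
If some rounded point $x$ satisfies $y\prec x$, replace $y$ by $x$. Otherwise stop.

Property 1 holds throughout. By Lemma~\ref{lem_level}, each new $y$ therefore has $|y|>r$. A rounded point has length at most $(1-\theta^2/2)|y|+\eta\le(1-\theta^2/4)|y|$. So there are $O(\theta^{-2}\log 2s)$ steps and $O(s^5)$ comparisons.

At the end, let $Q$ consist of the initial points and the points of the last step. All of them satisfy $x\preceq y$. Put $g=y/|y|$, and let $w\in L(y)\cap X$ with $|w|\le1$. By Lemma~\ref{lem_level} and Farkas' lemma, there is a unit vector $a$ with
$$
(a,w)<(a,y),\qquad (a,x)\le(a,y)\quad(x\in Q).
$$
The initial points give $(a,y)>0$. The points of the last step give
$$
\tfrac12\theta|y|\,|(a,e_i)|\le\theta^2|y|+\eta\le2\theta^2|y| ,
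$$
so $|(a,e_i)|\le4\theta$. Hence $|a-g|\le8\theta\sqrt s=\beta/2$, and
$$
(g,w)\le(a,w)+\beta/2\le|y|+\beta/2\le\beta .\qedhere
$$
\end{proof}

\begin{lemma}\label{lem_fiber}
There are $\gamma=\gamma(n)>0$ and, for each $t\ge n^2$, a number $\delta_0=\delta_0(n,t)>0$ with the following property. Let $\Omega$ be a convex body in an affine subspace $X$ of dimension $s\ge1$, and let $X=(\Gamma\cap X)+\delta_0(\Omega-\Omega)$. With $O(n^6t)$ comparisons one finds an examined point $y\in\Gamma\cap\Omega$ and ellipsoids $I\subseteq\Omega$ and $E\subseteq X$ such that
\begin{align*}
I&\subseteq\conv\{x:\ x\preceq y\}, & \vol I&\ge\gamma\,2^{-t}\vol\Omega,\\
L(y)\cap\Omega&\subseteq E, & \vol E&\le2^{-t}\vol\Omega .
\end{align*}
\end{lemma}

\begin{proof}
Start with the smallest ellipsoid $E$ containing $\Omega$. Its volume is at most $s^s\vol\Omega$. While $\vol E>2^{-t}\vol\Omega$, do the following, treating $E$ as the unit ball. If the concentric ball of radius $\beta$ is not contained in $\Omega$, choose a unit vector $g$ with $(g,w)\le\beta$ on $\Omega$. Otherwise take $g$ from Lemma~\ref{lem_pyr}. Replace $E$ by the smallest ellipsoid containing $\{w\in E:\ (g,w)\le\beta\}$.

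By the shallow-cut formulas \cite{GLS}, the volume is multiplied by at most $e^{-c_0/s}$ for an absolute constant $c_0>0$, and all semi-axes of the new ellipsoid are at least $1/2$. So there are at most $J=O(nt)$ iterations, and $E-E\supseteq2^{-J}(\Omega-\Omega)$ throughout. The hypothesis of Lemma~\ref{lem_pyr} thus holds if $2^{J+1}\delta_0\le\eta$ for all $s\le n$.

Lemma~\ref{lem_pyr} is used at least once, since otherwise the final $E$ would contain $\Omega$. Let $y$ be the least of the points that it returned, and let $I$ be the ball of radius $r$ from the same iteration. Both lie in $\Omega$, and $\vol I\ge r^s2^{-t}\vol\Omega$. Since $L(y)\subseteq L(y')$ for every returned point $y'$, all the cuts hold on $L(y)\cap\Omega$ within the current ellipsoid. Hence $L(y)\cap\Omega\subseteq E$.
\end{proof}

We need the following theorem of Pikhurko \cite{Pikhurko}. There is $\lambda=\lambda(n)\in(0,1)$ such that every polytope $F\subset\RR^n$ with integer vertices and an integer point in its relative interior contains an integer point $c$ with
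\begin{equation}\label{pik}
c+\lambda(F-F)\subseteq F .
\end{equation}
Define $\tau$ by $\tau/(1-\tau)=\lambda/(2n^2)$. Fix $T\ge n^2$ with
\begin{equation}\label{T}
2^T>\max\{(2/\lambda)^n/\gamma,\ (2/\tau)^n\},
\end{equation}
and put $\delta=\frac\lambda n\min\{\delta_0(n,2T),\delta_0(n,3T)\}$. All these numbers depend only on $n$.

Let $U(F)$ be the linear span of the integer vectors in $\delta(F-F)$. A \emph{layer} of $F$ is a translate of $U(F)$ that meets $F\cap\ZZ^n$. Take one point $x\in F\cap\ZZ^n$ from each layer. The sets $x+\frac\delta2(F-F)$ are disjoint and lie in a translate of $(1+\frac\delta2)(F-F)$. So $F$ has at most $(1+2/\delta)^n$ layers.

The next lemma shows that work in only $n^2+1$ sections either shrinks all layers at once or removes a whole layer.

\begin{lemma}\label{lem_cell}
Let $F\subseteq P_0$ be an $m$-dimensional polytope with integer vertices and an integer point in its relative interior. With $O(n^8T)$ comparisons one finds a convex set $F'\subseteq F$ that contains all remaining candidates of $F$ and satisfies one of the following:
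\begin{enumerate}
\item[\rm a)] $F'$ misses a layer of $F$;
\item[\rm b)] $m\ge1$ and $\vol_mF'\le2^{-T}\vol_mF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $U=U(F)$, $s=\dim U$ and $W=F-F$. If $s=0$, examine a vertex of $F$ and delete it. This gives a). Now let $s\ge1$. Take $c$ as in \eqref{pik}, and let $\pi$ be the orthogonal projection along $U$.

By John's theorem applied to $\lambda\pi W$, there is a simplex $\Delta$ of dimension $m-s$ with
$$
\pi c+\lambda n^{-2}\pi W\subseteq\Delta\subseteq\pi F .
$$
Apply Carath\'eodory's theorem to each vertex of $\Delta$. This gives vertices $z_1,\dots,z_p$ of $F$, with $1\le p\le n^2$, such that each $\pi z_j$ is a vertex of $\pi F$ and $\Delta\subseteq\conv\{\pi z_1,\dots,\pi z_p\}$. Put
$$
X_0=c+U,\qquad X_j=\tfrac12(c+z_j)+U\quad(j\ge1),\qquad \Omega_j=F\cap X_j .
$$

We have $\Omega_0\supseteq c+\lambda(W\cap U)$ and $\Omega_j\supseteq\frac12(z_j+\Omega_0)$ for $j\ge1$. Hence for all $j$
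\begin{equation}\label{omega}
\Omega_j-\Omega_j\supseteq\lambda(W\cap U),\qquad \vol\Omega_j\le\vol(W\cap U)\le\lambda^{-s}\vol\Omega_0 .
\end{equation}
Each $X_j$ contains a point of $\Gamma$, and $U$ has a basis of integer vectors in $\delta W$. So $X_j=(\Gamma\cap X_j)+n\delta(W\cap U)$. By \eqref{omega} and the choice of $\delta$, we can apply Lemma~\ref{lem_fiber} to $\Omega_0$ with $t=2T$, and to $\Omega_1,\dots,\Omega_p$ with $t=3T$. This takes $O(n^8T)$ comparisons. Denote the results by $y_j$, $I_j$, $E_j$.

\emph{Case 1: $y_0\preceq y_j$ for some $j\ge1$.}
Suppose that $z\in F\cap(z_j+U)$ is a candidate. Then $z\prec y_j$, so
$$
\tfrac12(z+I_0)\subseteq L(y_j)\cap\Omega_j\subseteq E_j .
$$
Comparing volumes and using \eqref{omega}, we get $2^{-s}\gamma\,2^{-2T}\le2^{-3T}\lambda^{-s}$. This contradicts \eqref{T}. So we may take $F'=F\setminus(z_j+U)$. This set is convex because $\pi z_j$ is a vertex of $\pi F$, and a) holds.

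\emph{Case 2: $y_j\prec y_0$ for all $j\ge1$.}
Since $\pi y_j=\frac12(\pi c+\pi z_j)$, the set $\conv\{y_1,\dots,y_p\}\subseteq F$ contains a simplex $Q$ that $\pi$ maps bijectively onto $\frac12(\pi c+\Delta)$. For every $z\in F$, the choice of $\tau$ gives
$$
\pi c-\frac\tau{1-\tau}\,\pi(z-c)\in\tfrac12(\pi c+\Delta).
$$
If $x\in Q$ projects to this point, then $\tau z+(1-\tau)x\in\Omega_0$. When $z$ is a candidate, this combination also lies in $L(y_0)$, and so in $E_0$. Thus all candidates of $F$ lie in the convex set
$$
F'=F\cap\tau^{-1}\bigl(E_0-(1-\tau)Q\bigr).
$$
Since $\pi$ is injective on $Q$, each section of $F'$ parallel to $U$ lies in a translate of $\tau^{-1}E_0$. Therefore
$$
\vol F'\le\tau^{-s}2^{-2T}\vol\Omega_0\cdot\vol\pi F ,
$$
where a point has zero-dimensional volume $1$. On the other hand, $F\supseteq\frac12(F+\Omega_0)$ gives $\vol F\ge2^{-m}\vol\Omega_0\cdot\vol\pi F$. Now b) follows from \eqref{T}.
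\end{proof}

\begin{theorem}\label{th2}
There is a deterministic algorithm that minimizes a discrete convic function on $D$ with $O(n^{10}4^n\log\rho)+C(n)$ calls to the comparison oracle. The implied constant is absolute, and $C(n)$ depends only on $n$.
\end{theorem}

\begin{proof}
Consider one of the $2^n$ class problems. We keep a polytope $K$ with integer vertices that contains all candidates. Initially $K=P_0$.

Consider the faces of $K$, including $K$ itself, that have an integer point in their relative interior. Call the maximal ones \emph{cells}. Every integer point of $K$ lies in a cell. There are at most $2^n$ cells. Indeed, suppose that two distinct cells have relative interior integer points congruent modulo $2$. Their midpoint is an integer point in the relative interior of a face containing both cells, which contradicts maximality.

In one \emph{round} we apply Lemma~\ref{lem_cell} to every cell $F$ and delete the integer points of $F\setminus F'$. The new polytope $K^+$ is the convex hull of the integer points of $K$ that were not deleted. It contains all remaining candidates. We stop when it is empty. A round takes $O(2^nn^8T)$ comparisons.

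Since a cell $F$ is a face of $K$, the set $K^+\cap F$ is the convex hull of the undeleted points in $F$. So it lies in $F'$. Let $G$ be a cell of $K^+$. A relative interior integer point of $G$ lies in some cell $F$ of $K$. As $F$ is a face, $G\subseteq F$, and hence $G\subseteq F'$. Going backwards from the last round, we obtain a chain
$$
F_1\supseteq F_1'\supseteq F_2\supseteq F_2'\supseteq\dots\supseteq F_N ,
$$
where $F_i$ is a cell in round $i$ and $N$ is the number of rounds.

The subspaces $U(F_i)$ are nested, so they take at most $n+1$ values. While $U(F_i)$ stays the same, the number of layers never grows, and outcome a) decreases it. So a) occurs at most $(n+1)(1+2/\delta)^n$ times along the chain.

While $\dim F_i$ keeps one positive value, the volume of $F_i$ stays between $1/n!$ and $(4\rho\sqrt n)^n$. So b) occurs at most $1+O(n\log(n\rho))/T$ times for each of the $n$ possible values. Altogether,
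$$
N\le O(n^2\log\rho)/T+C_1(n).
$$
Multiplying by $O(2^nn^8T)$ and by the number $2^n$ of class problems proves the theorem.
\end{proof}

\begin{note}
Let $\varphi(n,\rho)$ be the least number of comparisons that suffices in the worst case. Theorem~\ref{th2} and the lower bound of \cite{JOGO} give
$$
3^{n-1}\le\limsup_{\rho\to\infty}\frac{\varphi(n,\rho)}{\log\rho}\le O(n^{10}4^n).
$$
We do not know the exact base.
\end{note}

\begin{thebibliography}{99}
\bibitem{AH} C.~Ari, R.~Hildebrand, Bounded integer quadratic programming via symmetric displacement covers, arXiv:2609.17889, 2026.
\bibitem{BO} A.~Basu, T.~Oertel, Centerpoints: a link between optimization and convex geometry, SIAM J. Optim. 27 (2017).
\bibitem{JOGO} A.~Yu.~Chirkov, D.~V.~Gribanov, D.~S.~Malyshev, P.~M.~Pardalos, S.~I.~Veselov, N.~Yu.~Zolotykh, On the complexity of quasiconvex integer minimization problem, J. Global Optim. 73 (2019).
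\bibitem{Thesis} D.~Dadush, Integer programming, lattice algorithms, and deterministic volume estimation, PhD thesis, Georgia Institute of Technology, 2012.
\bibitem{Nets} D.~Dadush, Faster deterministic volume estimation in the oracle model via thin lattice coverings, Proc. SoCG, 2015.
\bibitem{DER} D.~Dadush, F.~Eisenbrand, T.~Rothvoss, From approximate to exact integer programming, Math. Program. 210 (2025).
\bibitem{DK} D.~Dadush, G.~Kun, Lattice sparsification and the approximate closest vector problem, Theory Comput. 12 (2016).
\bibitem{Doignon} J.-P.~Doignon, Convexity in cristallographical lattices, J. Geom. 3 (1973).
\bibitem{FT} A.~Frank, \'E.~Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987).
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
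\bibitem{JOS} K.~Jansen, F.~Ohnesorge, B.~Schumacher, A constructive FPT algorithm for integer cone optimization with convex costs, arXiv:2609.31328, 2026.
\bibitem{JOW} K.~Jansen, F.~Ohnesorge, C.~Wambsganz, A fixed-parameter algorithm for 4-block integer programming, arXiv:2609.23711, 2026.
\bibitem{Kannan} R.~Kannan, Minkowski's convex body theorem and integer programming, Math. Oper. Res. 12 (1987).
\bibitem{Lenstra} H.~W.~Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983).
\bibitem{Luo} J.~Luo, Integer programming in deterministic singly exponential time, arXiv:2612.22721, 2026.
\bibitem{NY} A.~S.~Nemirovsky, D.~B.~Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Pikhurko} O.~Pikhurko, Lattice points in lattice polytopes, Mathematika 48 (2001).
\bibitem{Protasov} V.~Yu.~Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, Math. Notes 59 (1996).
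\bibitem{RR} V.~Reis, T.~Rothvoss, The subspace flatness conjecture and faster integer programming, Proc. FOCS, 2023.
\bibitem{VGZC} S.~I.~Veselov, D.~V.~Gribanov, N.~Yu.~Zolotykh, A.~Yu.~Chirkov, A polynomial algorithm for minimizing discrete convic functions in fixed dimension, Discrete Appl. Math. 283 (2020); arXiv:2011.00598.
\end{thebibliography}

\end{document}
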